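# On the Rademacher–Gaussian comparison for Lee–Yang random vectors and ferromagnets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a nonzero, spherically invariant, sub-Gaussian random vector in $\mathbb R^d$ such that the Laplace transform of its first coordinate has only imaginary zeros. It is proved that
$$\mathsf P(\|X\|>u)\le\frac{2e^3}9\,\mathsf P(\sigma\|Z_d\|>u)$$
for all real $u$, where $\sigma^2:=\mathsf E\|X\|^2/d$ and $Z_d$ is standard normal in $\mathbb R^d$. Further, the ratio of these two tails never increases by more than the factor $e^4$ as $u$ grows. For $u\ge\sigma\sqrt d$, its distance from $1$ is bounded by means of the fourth moment of $\|X\|$, with a constant independent of $d$. For weighted sums of independent uniform unit vectors, the displayed inequality is due to Pinelis. By the Lee–Yang theorem (established for $d\ge4$ in recent preprints), all three results apply to nonnegative linear combinations of the spins of any finite $O(d)$ ferromagnet, at any temperature.

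---

A Gaussian tail bound can stand in for the normal approximation only if it has both the true variance in the exponent and the right power of the deviation in front of the exponential. Bounds of this quality have mostly been obtained for independent summands and martingales, by treating the summands one at a time. Concentration inequalities for interacting systems usually pay for the dependence with a proxy for the variance, or are tailored to a particular model; see e.g. [7].

In this note, independence is replaced by a condition on the zeros of the Laplace transform. The condition holds for unit vectors with ferromagnetic pair interactions of arbitrary strength. It turns out that neither the variance nor the constant factor has to be changed.

Let us recall the independent case. Let $U,U_1,\dots,U_n$ be independent and uniform on the unit sphere of $\mathbb R^d$, let $S:=a_1U_1+\dots+a_nU_n$ with real $a_i$, and let $\sigma^2:=\mathsf E\|S\|^2/d$. Consider the inequality
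$$\mathsf P(\|S\|>u)\le c\,\mathsf P(\sigma\|Z_d\|>u),\qquad u\in\mathbb R. \tag{1}$$
For $d=1$ it was proved by Pinelis [19] with
$$c=c_3:=2e^3/9=4.46\ldots.$$
An inductive proof, with a larger constant, was given in [5], and the best constant for $d=1$, equal to $3.17\ldots$, was found in [4]. For general $d$, inequality (1) was conjectured by Oleszkiewicz and proved by Nayar and Tkocz [17] with $c=397$. Pinelis [21] then obtained $c=c_3$. He used the theorem of Baernstein and Culverhouse [1], which yields
$$\mathsf Ef(S)\le\mathsf Ef(\sigma Z_d) \tag{2}$$
for spherically invariant bisubharmonic functions $f$, that is, those with $\Delta^2f\ge0$. Later comparisons of this kind [6, 12] also concern independent summands.

The hypothesis to be used here comes from Newman [18]. Write $X^{(1)}$ for the first coordinate of $X$. Call a random vector $X$ in $\mathbb R^d$ a *Lee–Yang vector* if

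- $X$ is spherically invariant and is not almost surely $0$;
- $\mathsf Ee^{\varepsilon\|X\|^2}<\infty$ for some $\varepsilon>0$;
- all zeros of the entire function $z\mapsto\mathsf Ee^{zX^{(1)}}$ are purely imaginary.

Thus $X^{(1)}$ is of type $\mathcal L$ in Newman's terminology. By [18, Proposition 2],
$$\mathsf Ee^{zX^{(1)}}=F(z^2),\qquad F(s)=e^{\beta s}\prod_j\Big(1+\frac s{\alpha_j^2}\Big), \tag{3}$$
where $\beta\ge0$, $\alpha_j>0$, $\sum_j\alpha_j^{-2}<\infty$, and the product may be finite or empty.

The vector $Z_d$ is a Lee–Yang vector. So is $U$, because the Bessel function
$$b(z):=\mathsf E\cos(zU^{(1)})=\Gamma(d/2)(2/z)^{d/2-1}J_{d/2-1}(z)$$
has only real zeros. Hence so is every nonzero sum $S$ as in (1). Dependent examples are given in Corollary 1 and after it.

Newman deduced from (3) that the Laplace transform and the even moments of $X^{(1)}$ are at most their Gaussian counterparts. Sharp comparisons between any two even moments were obtained by Havrilla, Nayar and Tkocz [11]. The tail bounds that follow by Markov's inequality exceed the Gaussian tail by an unbounded factor, the "missing factor" of Talagrand [24].

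In what follows, $d\ge1$ is arbitrary, $X$ is a Lee–Yang vector in $\mathbb R^d$, and
$$\sigma^2:=\frac{\mathsf E\|X\|^2}d,\qquad \rho(u):=\frac{\mathsf P(\|X\|>u)}{\mathsf P(\sigma\|Z_d\|>u)},\qquad \kappa:=1-\frac{\mathsf E\|X\|^4}{\mathsf E\|\sigma Z_d\|^4}\ge0 .$$

**Theorem 1.** *For all real $u$, one has $\rho(u)\le c_3$.*

**Theorem 2.** *If $0\le u\le v$, then $\rho(v)\le e^4\rho(u)$. That is, whenever $\mathsf P(\|X\|>u)>0$,*
$$\mathsf P\big(\|X\|>v\ \big|\ \|X\|>u\big)\le e^4\,\mathsf P\big(\sigma\|Z_d\|>v\ \big|\ \sigma\|Z_d\|>u\big).$$

**Theorem 3.** *There is an absolute constant $C$ such that, for all $u\ge\sigma\sqrt d$,*
$$|\rho(u)-1|\le C\Big(\kappa\,\big[d+(u^2/\sigma^2-d)^2\big]\Big)^{1/5}.$$

Theorem 1 contains (1) with $c=c_3$.

Theorem 2 appears to be new even for Rademacher sums. The closest results known to us are the local tail bounds of Devroye and Lugosi [9] and of Keller and Klein [14], which control the rate of decay only up to a constant factor. One cannot replace $e^4$ by $c_3$: for the sum of two independent signs, $\rho(2-)/\rho(0)=6.35\ldots$.

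Theorem 3 quantifies the fourth-moment criterion for normality [18, 13]. For a sum of $n$ independent signs, its bound tends to $0$ when $u/\sigma=o(n^{1/4})$, which is the classical zone of normal convergence. For $d=1$, estimates of this type are accessible by the method of cumulants [22]; the point here is the uniformity in $d$. The constants $c_3$ and $e^4$ and the exponent $1/5$ are not claimed to be optimal.

The argument of [21] is not available in this generality, since (2) is false for some Lee–Yang vectors (Proposition 1 below). We shall instead use the bisubharmonic functions whose bi-Laplacian is nondecreasing along rays. For these, each zero in (3) makes a nonnegative contribution to a Stein-type identity.

Assume from now on that $\sigma=1$, and put
$$R:=\|X\|,\qquad\chi:=\|Z_d\|.$$
A spherically invariant function will be identified with a function of $r=\|x\|$. Then $\Delta f=f''+(d-1)f'/r$, and the Ornstein–Uhlenbeck operator, familiar from Stein's method [2], is
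$$Lf:=\Delta f-rf'.$$
For locally bounded measurable $w$ on $[0,\infty)$, let
$$(Nw)(r):=\int_0^ry^{1-d}\int_0^ys^{d-1}w(s)\,ds\,dy .$$
This is the solution of $\Delta f=w$ with $f(0)=f'(0)=0$.

Let $\mathcal F$ be the class of all functions $c_0+c_1r^2+N^2w$, where $c_0,c_1$ are real and $w$ is nonnegative, nondecreasing, and of at most polynomial growth. For $t\ge0$, let $I_t$ be the indicator of $(t,\infty)$, and put
$$p_t:=NI_t,\qquad f_t:=N^2I_t\in\mathcal F .$$
Finally, for $\alpha,t>0$, let $v_{\alpha,t}$ be the solution on $[t,\infty)$ of
$$\Delta v+\alpha^2v=0,\qquad v(t)=1,\quad v'(t)=0 .$$
Put $g_{\alpha,t}:=\alpha^{-2}(1-v_{\alpha,t})$ on $(t,\infty)$ and $g_{\alpha,t}:=0$ on $[0,t]$.

The theorems will be derived from three lemmas.

**Lemma 1.** *For all $t>0$,*
$$\mathsf E\,Lf_t(R)=2\sum_j\alpha_j^{-2}\,\mathsf E\,g_{\alpha_j,t}(R)\ge0. \tag{4}$$
*Consequently, $\mathsf E\,Lf(R)\ge0=\mathsf E\,Lf(\chi)$ for all $f\in\mathcal F$.*

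**Lemma 2.** *One has $\mathsf Ef(R)\le\mathsf Ef(\chi)$ for all $f\in\mathcal F$. Moreover,*
$$\mathsf E(R^2-s)_+^3\le\mathsf E(\chi^2-s)_+^3\qquad\text{for all real }s. \tag{5}$$
*If $d=1$, then also*
$$\mathsf E\,R(R-t)_+^3\le\mathsf E\,\chi(\chi-t)_+^3\qquad\text{for all }t\ge0. \tag{6}$$

**Lemma 3.** *Let $(\xi,\zeta)=(R^2,\chi^2)$; for $d=1$ one may also take $(\xi,\zeta)=(R,\chi)$. Put*
$$A(s):=\mathsf E(\xi-s)_+^4,\qquad G(s):=\mathsf E(\zeta-s)_+^4 .$$
*Then $A/G$ is nonincreasing on $[0,\infty)$ and is at most $1$ there.*

*Proof of Lemma 1.* We start with Sonine's classical argument; cf. [23, §7.31]. For $v=v_{\alpha,t}$,
$$(\alpha^2v^2+v'^2)'=-2(d-1)v'^2/r\le0,$$
so that $|v|\le1$. This and the definition of $N$ give
$$0\le g_{\alpha,t}\le2\alpha^{-2}I_t,\qquad 0\le p_t\le r^2I_t,\qquad 0\le f_t\le r^4I_t,\qquad 0\le rf_t'\le r^4I_t. \tag{7}$$
In particular, the sum in (4) is finite and nonnegative. The equality in (4) will be obtained from its analogue for polynomials.

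By (3) and the spherical invariance, $\mathsf Ee^{h\cdot X}=F(\|h\|^2)$ for $h\in\mathbb R^d$. So, for any polynomial $P$ on $\mathbb R^d$ and any real $c$,
$$\mathsf EP(cX)=[F(c^2\Delta)P](0).$$
Differentiation at $c=1$ gives $\mathsf E\,X\cdot\nabla P(X)=[2\Delta F'(\Delta)P](0)$. Next, $1=\sigma^2=2\beta+2\sum_j\alpha_j^{-2}$ and $F'(s)/F(s)=\beta+\sum_j(\alpha_j^2+s)^{-1}$. Therefore
$$sF(s)-2sF'(s)=2\sum_j\alpha_j^{-2}\,F(s)\,\frac{s^2}{\alpha_j^2+s}.$$
This series converges uniformly near $0$, and hence coefficientwise. It follows that
$$\mathsf E\,LP(X)=2\sum_j\alpha_j^{-2}\,\mathsf EQ_j(X), \tag{8}$$
where $Q_j:=\sum_{i\ge0}(-1)^i\alpha_j^{-2i-2}\Delta^{i+2}P$ is the polynomial solution of $(\Delta+\alpha_j^2)Q_j=\Delta^2P$.

Fix an integer $k\ge1$. Since $r^{2k}=\int_0^\infty2kt^{2k-1}I_t(r)\,dt$, we may take
$$P:=N^2r^{2k}=\int_0^\infty2kt^{2k-1}f_t\,dt .$$
The function $g=g_{\alpha,t}$ satisfies $g+\alpha^2Ng=NI_t$. So the function $H_j:=\int_0^\infty2kt^{2k-1}g_{\alpha_j,t}\,dt$ solves the Volterra equation
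$$H+\alpha_j^2NH=Nr^{2k}.$$
This equation has only one locally bounded solution, because $N^m1\le r^{2m}/(2m)!$. The function $Q_j(r)-Q_j(0)b(\alpha_jr)$ is also a solution, and so it equals $H_j$. Since $i\alpha_j$ is a zero of the Laplace transform,
$$\mathsf E\,b(\alpha_jR)=\mathsf E\cos(\alpha_jX^{(1)})=F(-\alpha_j^2)=0.$$
Thus $\mathsf EQ_j(X)=\mathsf EH_j(R)$.

Let $D(t)$ be the difference between the two sides of the equality in (4). By (8) and Fubini's theorem,
$$\int_0^\infty t^{2k-1}D(t)\,dt=0\qquad\text{for }k=1,2,\dots.$$
By (7) and dominated convergence, $D$ is continuous on $(0,\infty)$, and $D(t)=O(e^{-\varepsilon t^2})$ for some $\varepsilon>0$. So the function $z\mapsto\int_0^\infty e^{zt^2}tD(t)\,dt$ is analytic for $\operatorname{Re}z<\varepsilon$ and vanishes at $0$ with all its derivatives. By the uniqueness theorem for Laplace transforms, $D=0$. This proves (4).

The inequality $\mathsf E\,Lf_t(R)\ge0$ extends to $t=0$ by continuity. Each $f\in\mathcal F$ has the form $c_0+c_1r^2+\int f_t\,\mu(dt)$, where $\mu$ is the nonnegative measure on $[0,\infty)$ with $\mu([0,t])=w(t+)$. Also, $L(r^2)=2d-2r^2$ has mean $0$ at $r=R$. So $\mathsf E\,Lf(R)\ge0$. For $X=Z_d$ the sum in (4) is empty, which gives $\mathsf E\,Lf(\chi)=0$. ∎

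*Proof of Lemma 2.* We first turn (4) into a differential inequality in $t$. By Tonelli's theorem,
$$p_t=\int_t^\infty s^{d-1}\int_s^\infty y^{1-d}I_y\,dy\,ds,\qquad\text{whence}\qquad f_t=\int_t^\infty s^{d-1}\int_s^\infty y^{1-d}p_y\,dy\,ds .$$
For $t>0$, put
$$k_t:=-\partial_tf_t=t^{d-1}\int_t^\infty y^{1-d}p_y\,dy .$$
Then $k_t=0$ on $[0,t]$, and $\Delta k_t(r)=t^{d-1}\int_t^ry^{1-d}dy$ for $r\ge t$. Therefore
$$k_t\in C^2,\qquad k_t'''(t+)=1,\qquad\Delta^2k_t=0\ \text{ on }(t,\infty). \tag{9}$$
The scaling relation $f_{ct}(cr)=c^4f_t(r)$ gives
$$rf_t'=4f_t+tk_t. \tag{10}$$

The function $B(t):=\mathsf Ef_t(R)$ is in $C^2(0,\infty)$, with
$$B'(t)=-\mathsf Ek_t(R),\qquad B''(t)-\frac{d-1}tB'(t)=\mathsf Ep_t(R).$$
Since $\Delta f_t=p_t$, (10) shows that
$$\mathsf E\,Lf_t(R)=B''+\Big(t-\frac{d-1}t\Big)B'-4B. \tag{11}$$
The same holds with $\chi$ in place of $R$. So, by Lemma 1, the function $\delta(t):=\mathsf Ef_t(\chi)-\mathsf Ef_t(R)$ satisfies
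$$\delta''+\Big(t-\frac{d-1}t\Big)\delta'-4\delta\le0\qquad\text{on }(0,\infty). \tag{12}$$

Lemma 1 with $f=r^4$ gives $\mathsf ER^4\le d(d+2)=\mathsf E\chi^4$. As $f_0$ is a positive multiple of $r^4$, we have $\delta(0+)=\delta(0)\ge0$. Also, $\delta(t)\to0$ as $t\to\infty$. By (12), $\delta$ has no negative local minimum. Hence $\delta\ge0$, and integration against $\mu$ proves the first assertion of the lemma.

The functions in (5) and (6) need not belong to $\mathcal F$, and for them we need a bound on $\delta'$ as well. Let $K:=\max(4,d)$ and $\eta:=t\delta'-K\delta$. By (12) and the inequality $\delta\ge0$,
$$
\begin{aligned}
\eta'&\le(d-K-t^2)\delta'+4t\delta\\
&=\frac{d-K-t^2}t\,\eta+\Big(\frac{K(d-K)}t+(4-K)t\Big)\delta\ \le\ \frac{d-K-t^2}t\,\eta .
\end{aligned}
$$
So $t^{K-d}e^{t^2/2}\eta(t)$ is nonincreasing. By (10), (7) and dominated convergence, $t\delta'(t)\to0$ as $t\downarrow0$, whence $\eta(0+)=-K\delta(0)\le0$. Thus $\eta\le0$. This says precisely that
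$$\mathsf E\Big(k_t+\frac Ktf_t\Big)(R)\le\mathsf E\Big(k_t+\frac Ktf_t\Big)(\chi)\qquad\text{for all }t>0. \tag{13}$$

Now let $t>0$, and let $h\in C^2$ vanish on $[0,t]$ and be smooth on $[t,\infty)$, with $m:=h'''(t+)\ge0$. Suppose that $w:=\Delta^2h$ is nondecreasing on $(t,\infty)$, grows at most polynomially, and satisfies
$$w(t+)\ge Km/t. \tag{14}$$
By (9), $h-mk_t$ is in $C^3$ and equals $N^2(wI_t)$. Hence
$$h=m\Big(k_t+\frac Ktf_t\Big)+N^2\Big[\Big(w-\frac{Km}t\Big)I_t\Big].$$
The last term is in $\mathcal F$. So (13) and the first assertion give $\mathsf Eh(R)\le\mathsf Eh(\chi)$.

In terms of $x=r^2$,
$$\Delta=4x\partial_x^2+2d\,\partial_x,\qquad\Delta^2=16x^2\partial_x^4+16(d+2)x\partial_x^3+4d(d+2)\partial_x^2. \tag{15}$$
For $h=(r^2-t^2)_+^3$ we thus have
$$m=48t^3,\qquad w=96(d+2)r^2+24d(d+2)(r^2-t^2),$$
and (14) holds because $K\le2(d+2)$. This proves (5) for $s>0$. For $d=1$ and $h=r(r-t)_+^3$ we have $m=6t$, $w=24$ and $K=4$, which proves (6) for $t>0$. In the remaining cases, $s\le0$ and $t=0$, the functions belong to $\mathcal F$. ∎

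*Proof of Lemma 3.* Let $(\xi,\zeta)=(R^2,\chi^2)$ and $s>0$. By (15), $h:=(r^2-s)_+^4$ is in $\mathcal F$, and
$$Lh=48s(r^2-s)_+^2+8(d+6-s)(r^2-s)_+^3-8(r^2-s)_+^4 .$$
So Lemma 1 gives
$$2sA''+(s-d-6)A'-4A\ge0,$$
with equality for $G$ in place of $A$. In this case put $\omega(s):=s^{-(d+6)/2}e^{s/2}$.

If $d=1$ and $(\xi,\zeta)=(R,\chi)$, then $(r-s)_+^4=24f_s$. By (11) and Lemma 1, $A''+sA'-4A\ge0$, again with equality for $G$. In this case put $\omega(s):=e^{s^2/2}$.

In both cases the Wronskian $W:=AG'-A'G$ satisfies $(\omega W)'\le0$. Also, $\omega W\ge-A\,\omega|G'|$. This lower bound tends to $0$ at infinity, because $\omega|G'|$ stays bounded there and $A\to0$. Hence $W\ge0$, that is, $A/G$ is nonincreasing. Finally, $A(0)\le G(0)$ by Lemma 2. ∎

The passage from moments to tails uses the following device of Pinelis [19, 20]. Suppose that $\zeta$ is $\chi^2$ with $d\ge2$, or $\chi$ with $d=1$. Then $\zeta$ has a log-concave density, so its tail $q(y):=\mathsf P(\zeta>y)$ is log-concave on $\mathbb R$. For $y>0$, let $\lambda=\lambda(y):=-q'(y)/q(y)>0$. Then, for all real $s$ and all $k=1,2,\dots$,
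$$q(s)\le e^{\lambda(y-s)}q(y),\qquad\mathsf E(\zeta-s)_+^k\le k!\,\lambda^{-k}e^{\lambda(y-s)}q(y). \tag{16}$$
The second inequality follows from the first by integration.

*Proof of Theorem 1.* We may assume that $u>0$. If $d\ge2$, take $\zeta=\chi^2$, $y=u^2$ and $s=y-3/\lambda$. By Markov's inequality, (5) and (16),
$$\mathsf P(R>u)\le(\lambda/3)^3\,\mathsf E(\chi^2-s)_+^3\le c_3\,\mathsf P(\chi>u).$$

Let $d=1$. The function $u^2\mathsf P(\chi>u)$ is log-concave. Its values at $1$ and $\sqrt3$ are $0.317\ldots$ and $0.249\ldots$, and both exceed $1/c_3=0.224\ldots$. So the bound $\mathsf P(R>u)\le\min(1,u^{-2})$ suffices for $u\le\sqrt3$.

For $u>\sqrt3$, use (6) with $t=u-3/u$. Let $\varphi$ be the standard normal density, and let $\Gamma_k$ have the gamma distribution with shape $k$ and scale $1$. Integrating by parts and then substituting $x=u+(y-3)/u$, we obtain
$$\mathsf P(R>u)\le\frac{u^2}{27}\cdot6\int_t^\infty(x-t)^2\varphi(x)\,dx=c_3\,\frac{2\varphi(u)}u\,\mathsf Ee^{-(\Gamma_3-3)^2/(2u^2)}.$$
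On the other hand,
$$\mathsf P(\chi>u)=\frac{2\varphi(u)}u\,\mathsf Ee^{-\Gamma_1^2/(2u^2)}.$$
It is therefore enough to show that $T(x):=\mathsf P(|\Gamma_3-3|>x)-e^{-x}\ge0$ for $x\ge0$.

For $x\ge2.3$ this holds because
$$e^{x}\,\mathsf P(\Gamma_3>3+x)=e^{-3}\Big(1+(3+x)+\frac{(3+x)^2}2\Big)\ge20.345\,e^{-3}>1 .$$
On $[0,2.3]$, the derivative $T'$ has the sign of $2e^3-p(x)$, where $p(x):=(3+x)^2+(3-x)^2e^{2x}$. The function $p$ increases on $[0,2]$, and $p\ge25+0.49e^4>2e^3$ on $[2,2.3]$. Thus $T$ first increases and then decreases on $[0,2.3]$. Since $T(0)=0$ and $T(2.3)>0$, the proof is complete. ∎

*Proof of Theorem 2.* Assume that $u<v$. Let $(\xi,\zeta,x,y)$ be $(R^2,\chi^2,u^2,v^2)$ if $d\ge2$, and $(R,\chi,u,v)$ if $d=1$. Put $\lambda=\lambda(y)$ and $s=y-4/\lambda$.

If $s\le x$, then $q(x)\le e^4q(y)$ by (16), and the result follows. If $s>x$, then Markov's inequality, Lemma 3 and (16) give
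$$\mathsf P(\xi>y)\le\Big(\frac\lambda4\Big)^4A(s)\le\Big(\frac\lambda4\Big)^4G(s)\,\frac{A(x)}{G(x)}\le\frac{3e^4}{32}\,q(y)\,\frac{A(x)}{G(x)} .$$
It remains to prove that
$$\frac{A(x)}{G(x)}\le\frac{32}3\,\frac{\mathsf P(\xi>x)}{q(x)}. \tag{17}$$

Write $A_k:=\mathsf E(\xi-x)_+^k$ and $A_0:=\mathsf P(\xi>x)$, and define $G_k$ and $G_0$ likewise. The inequality $(A/G)'(x)\le0$ and Hölder's inequality yield
$$A_4G_3/G_4\le A_3\le A_4^{3/4}A_0^{1/4},\qquad\text{whence}\qquad A_4/G_4\le A_0\,G_4^3/G_3^4 .$$
So (17) will follow from $G_4^3G_0\le\frac{32}3G_3^4$.

This is a standard property of log-concave tails [3], with the following short proof. Let $V$ have the law of $\zeta-x$ given $\zeta>x$, and let $\tilde V$ be exponential with $\mathsf E\tilde V^3=\mathsf EV^3$. By log-concavity, $\mathsf P(V>z)-\mathsf P(\tilde V>z)$ is nonnegative up to some point $z_0$ and nonpositive after it. Hence
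$$\mathsf EV^4-\mathsf E\tilde V^4=4\int_0^\infty(z-z_0)z^2\big(\mathsf P(V>z)-\mathsf P(\tilde V>z)\big)\,dz\le0 .$$
Now use $(\mathsf E\tilde V^4)^3=\frac{32}3(\mathsf E\tilde V^3)^4$ and $\mathsf EV^k=G_k/G_0$. ∎

*Proof of Theorem 3.* Here $(\xi,\zeta)=(R^2,\chi^2)$ for every $d$, the function $q$ is the tail of $\zeta$, and all implied constants are absolute. By Lemma 3, $\theta:=1-A/G$ is nonnegative and nondecreasing on $[0,\infty)$. We first bound $\theta$ by means of moments.

Let $\gamma_k:=\mathsf E\xi^k/\mathsf E\zeta^k$. By (3) and the spherical invariance, $\gamma_k/k!$ is the coefficient of $s^k$ in $F(2s)$. So $\gamma_k$ is the probability that $k$ independent draws are all distinct, for a distribution with atoms of masses $2/\alpha_j^2$ and a nonatomic part of mass $2\beta$. Since $\gamma_2=1-\kappa$, the union bound gives
$$1-\gamma_k\le\binom k2\kappa .$$

For $k\ge5$, the integral $\int_0^\infty s^{k-5}(x-s)_+^4\,ds$ is a constant multiple of $x^k$. Hence $1-\gamma_k=\mathsf E\theta(Y)$, where $Y$ has density proportional to $s^{k-5}G(s)$. This $Y$ is the product of two independent variables: a chi-square variable with $d+2k$ degrees of freedom and a beta variable with parameters $k-4$ and $5$. For $k\ge50\sqrt d$, it follows that
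$$\mathsf E|Y-(d+2k)|\le\sqrt{2d+4k}+\frac{5(d+2k)}{k+1}\le\frac k2 .$$
Then $\mathsf P(Y\ge d+k)\ge1/2$, and so $\theta(d+k)\le2(1-\gamma_k)\le k^2\kappa$. We conclude that
$$\theta(s)=O\big(\kappa\,[d+(s-d)^2]\big)\qquad\text{for }s\ge d. \tag{18}$$

Put $x:=u^2\ge d$ and $\tau:=\kappa[d+(x-d)^2]$. Let $\ell:=1/\lambda(x)$ if $d\ge2$, and $\ell:=1$ if $d=1$. For $d\ge2$ we have $\lambda(x)\ge\lambda(d)\ge-q'(d)$, so $\ell=O(\sqrt d)$ by Stirling's formula. Let $h:=\varepsilon\ell$ with $0<\varepsilon\le\varepsilon_0$, where the absolute constant $\varepsilon_0\le1$ is small enough that $4h\le d/2$. Then
$$q(x\pm4h)=\big(1+O(\varepsilon)\big)q(x),\qquad G(x-4h)=O\big(\ell^4q(x)\big). \tag{19}$$
For $d\ge2$, this follows from (16) and the fact that the density of $\zeta$ decreases on $[d,\infty)$. For $d=1$, it holds because $-q'/q$ lies between two positive constants on $[1/2,\infty)$.

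Since $A''''(s)=24\,\mathsf P(\xi>s)$ almost everywhere, the quantity
$$\bar A(y):=\frac1{24h^4}\sum_{i=0}^4(-1)^i\binom4iA(y+ih)$$
is a weighted average of $\mathsf P(\xi>s)$ over $s\in[y,y+4h]$. Hence
$$\bar A(x)\le\mathsf P(\xi>x)\le\bar A(x-4h).$$
Define $\bar G$ in the same way. For $y\in\{x-4h,x\}$, relations (18) and (19) give $\bar G(y)=(1+O(\varepsilon))q(x)$ and
$$|\bar A(y)-\bar G(y)|\le h^{-4}\,\theta(x+4h)\,G(x-4h)=O\big(\tau\varepsilon^{-4}q(x)\big).$$
Thus $\rho(u)=1+O(\varepsilon+\tau\varepsilon^{-4})$. If $\tau\le\varepsilon_0^5$, optimize in $\varepsilon$. Otherwise use Theorem 1. ∎

We now turn to the main application. A finite *$O(d)$ ferromagnet* is a family $(V_1,\dots,V_n)$ of random unit vectors in $\mathbb R^d$ whose joint density, with respect to the product of the uniform distributions, is proportional to
$$\exp\Big(\sum_{i<j}J_{ij}\,v_i\cdot v_j+\sum_ih_iv_i^{(1)}\Big),\qquad J_{ij}\ge0,\quad h_i\ge0 .$$
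The inverse temperature is absorbed into the $J_{ij}$ and $h_i$, and their sizes are not restricted.

The Lee–Yang theorem states that, if all the $h_i$ are $0$, then
$$\mathsf E\exp\Big(\sum_iz_iV_i^{(1)}\Big)\ne0\qquad\text{whenever }\operatorname{Re}z_i>0\text{ for all }i. \tag{20}$$
See [15] for $d=1$ and [10, 16] for $d=2,3$. For $d\ge4$ it is proved in the recent preprints [25, 26], which are used in this note only for that case of the next corollary.

**Corollary 1.** *Let $(V_1,\dots,V_n)$ be an $O(d)$ ferromagnet, and let $M:=a_1V_1+\dots+a_nV_n$, where the $a_i$ are nonnegative and not all zero. Put $\sigma^2:=\mathsf E\|M\|^2/d$. Then*
$$\mathsf P(\|M\|>u)\le\frac{2e^3}9\,\mathsf P(\sigma\|Z_d\|>u)$$
*for all real $u$. Theorems 2 and 3 also hold with $\|M\|$ in place of $\|X\|$.*

*Proof.* Suppose first that all the $h_i$ are $0$. Then $M$ is bounded, spherically invariant and not almost surely $0$. Apply (20) with $z_i=(a_i+\varepsilon)z$ and let $\varepsilon\downarrow0$. By Hurwitz's theorem, the even function $\mathsf Ee^{zM^{(1)}}$ has no zeros with $\operatorname{Re}z>0$. So $M$ is a Lee–Yang vector.

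In general, use Griffiths's ghost spin, as in [11]. Remove the fields $h_i$ and add a spin $V_0$ with $J_{0i}:=h_i$ and $a_0:=0$. Given $V_0=(1,0,\dots,0)$, the other spins have their original law. By rotational invariance, $\|M\|$ is independent of $V_0$, so its law has not changed. ∎

The sign conditions cannot be dropped. For example, take $d=1$, $n=2$, $h_1=h_2=0$, $M=V_1-V_2$, and let $J_{12}\to\infty$. Then $\sigma\to0$, whereas $\mathsf P(|M|>1)=\sigma^2/4$. The same happens for $M=V_1+V_2$ as $J_{12}\to-\infty$.

For $d=1$, the theorems also apply, after centering, to any nonconstant random variable whose probability generating function is a polynomial with all roots on the unit circle; see [13] for many examples. One of them is the Mann–Whitney statistic for samples of sizes $m$ and $n$ from the same continuous distribution, for which $\sigma^2=mn(m+n+1)/12$.

When $X$ is far from Gaussian, Theorem 2 lets one use its actual moments while keeping the Gaussian prefactor.

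**Corollary 2.** *Let $X$ be a Lee–Yang vector, or the vector $M$ of Corollary 1, and let $\sigma^2:=\mathsf E\|X\|^2/d$. If $p>0$ and $u\ge\sigma\sqrt{d+p}$, then*
$$\mathsf P(\|X\|>u)\le2e^4\,\frac{\mathsf E\|X\|^p}{\mathsf E\|\sigma Z_d\|^p}\,\mathsf P(\sigma\|Z_d\|>u).$$

*Proof.* Take $\sigma=1$. By Theorem 2,
$$\mathsf ER^p\ge\int_0^upr^{p-1}\mathsf P(R>r)\,dr\ge e^{-4}\rho(u)\,\mathsf E\min(\chi,u)^p .$$
The last expectation is at least $\mathsf E\chi^p\cdot\mathsf P(Y\le u^2)$, where $Y$ is chi-square with $d+p$ degrees of freedom. The median of $Y$ is less than its mean $d+p$ [8], so this probability is at least $1/2$. ∎

In conclusion, we show that the class $\mathcal F$ in Lemma 2 cannot in general be enlarged to the class used in (2).

**Proposition 1.** *For each $d\ge8$ there are a bounded Lee–Yang vector $X$ in $\mathbb R^d$ and a smooth, bounded, spherically invariant bisubharmonic function $f$ such that $\mathsf Ef(X)>\mathsf Ef(\sigma Z_d)$, where $\sigma^2=\mathsf E\|X\|^2/d$.*

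*Proof.* Let $m:=(d-1)/2$. The function $b$ is even, its zeros are real and simple, and
$$b(z)=C_dz^{-m}\Big(\cos(z-m\pi/2)+O\big(e^{|\operatorname{Im}z|}/|z|\big)\Big)$$
as $|z|\to\infty$ with $\operatorname{Re}z\ge0$. Put $E(z):=|z|^{-m}e^{|\operatorname{Im}z|}$. Then $|b|\le C_1E$ everywhere, for some $C_1$ depending only on $d$.

Choose $x_k$ between the $k$th and $(k+1)$th positive zeros of $b$, with $x_k-m\pi/2\in\pi\mathbb Z$ for large $k$. For some $c_1>0$, we have $|b|\ge c_1E$ at every $x_k$. For large $k$, the same bound holds on the boundary of the square $\max(|\operatorname{Re}z|,|\operatorname{Im}z|)\le x_k$.

For $0<a<1$, put $\varepsilon:=c_1a^m/(2C_1)$ and $\psi(z):=b(z)+\varepsilon b(az)$. Then $|\varepsilon b(az)|\le c_1E(z)/2$. By Rouché's theorem, $\psi$ has exactly $2k$ zeros in the $k$th square when $k$ is large. Its signs alternate at $0,x_1,\dots,x_k$, and it is even. So all zeros of $\psi$ are real.

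Hence the mixture $X$ of $U$ and $aU$, with weights proportional to $1$ and $\varepsilon$, is a Lee–Yang vector. Let $f(x):=(\|x\|^2+a^2)^{(4-d)/2}$. Then
$$\Delta^2f=d(d+2)(d-2)(d-4)\,a^4(\|x\|^2+a^2)^{-(d+4)/2}>0 .$$
As $a\downarrow0$, we have $\sigma^2\to1/d$, so $\mathsf Ef(\sigma Z_d)\le\sigma^{4-d}\,\mathsf E\|Z_d\|^{4-d}$ stays bounded. On the other hand,
$$\mathsf Ef(X)\ge\frac{\varepsilon}{1+\varepsilon}\,(2a^2)^{(4-d)/2},$$
which is of order $a^{(7-d)/2}$ and tends to infinity. ∎

This example is not constructed from a ferromagnet. We do not know whether (2) holds for every spherically invariant bisubharmonic $f$ with the vector $M$ of Corollary 1 in place of $S$.
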